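# The Bandwidth Cost of Concave Likelihoods in Distributed Estimation: Gaussian Case

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study estimation of a $d$-dimensional mean in white Gaussian noise of variance $\sigma^2$, by sensors that quantize and encode separately, without feedback. Bits are averaged over a Gaussian weight function with signal-to-noise ratio $\gamma$. We find the exact tradeoff between rate and Cramér–Rao lower bound (CRLB) when each sensor's message has a concave log-likelihood, a class that contains all quantizers with convex cells. Our lower bound holds for every $d$, and dithered lattices approach it as $d\to\infty$. The optimum per-bit CRLB is $\sigma^2(1+\gamma)/(2\ln2)$ for $\gamma\le1$, and $\sigma^2[\frac12\log_2(e\gamma\ln\gamma)+o(1)]$ as $\gamma\to\infty$. Unrestricted quantizers, by comparison, approach $\sigma^2/(2\ln2)$ for every $\gamma$. For the same class we find the optimum mean-square error of a finite network whose rates exceed explicit thresholds. Finally, we prove a nearly matching high-SNR bound for arbitrary quantizers, when the fusion center minimizes a sum of convex losses with zero mean gradient and constant mean curvature.**

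***Index Terms*—Convex cells, Fisher information, parameter estimation, vector quantization, wireless sensor networks.**

## I. Introduction

An estimator for a sensor network should use few bits, and its numerical search should be free of spurious local optima. Ribeiro and Giannakis [11] addressed both requirements with threshold quantizers. Their log-likelihoods are concave because the quantization cells are convex. To measure bandwidth efficiency they introduced the *per-bit CRLB*, the product of the average message length and the worst-case CRLB. For a Gaussian weight function with signal-to-noise ratio (SNR) $\gamma\ge1.2$, their design spends at most $2.43+\frac12\log_2(1+\gamma)$ bits per sensor and has nearly the variance of the sample mean.

The concavity argument in [11] applies to much more than thresholds. Sensors could quantize long blocks, use different nearest-neighbor codebooks, share randomness, or remain silent. We ask how much these options can save.

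Without concavity the savings are large. Cai and Wei [3] use Gray codes so that the dynamic range costs only an additive number of bits. For long blocks, the solution of the Gaussian CEO problem [9] gives a per-bit variance of $\sigma^2/(2\ln2)$ at every SNR; see [2] for the corresponding Fisher information bound. These schemes give distant observations the same label, an operation known as binning.

The lower bounds we know of that use the shape of the cells concern scalar one-bit quantizers [5], [7], [11]. Convex cells are also a common design restriction for scalar quantizers in networks [8]. On the achievability side, the performance of dithered lattices [15], [16] and of compress-and-estimate schemes [6] is well understood. To our knowledge, a matching converse for convex cells has been missing.

Our contribution is that converse. Its main tool is the inverse logarithmic Sobolev inequality of Artstein-Avidan, Klartag, Schütt, and Werner [1], which we use to turn the curvature of a likelihood into a number of bits. For Gaussian noise and weight, without feedback, we obtain *the exact rate–CRLB tradeoff, optimized over the block length, for sensors with concave log-likelihoods* (Section III). We deduce that *a positive optimum rate exists precisely when $\gamma>1$*. We also show that at high SNR, *convex vector quantizers improve on the best entropy-coded thresholds by only $0.255\sigma^2$ in per-bit CRLB* (Section IV).

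We next find the optimum mean-square error (MSE) for finitely many such sensors when their rates exceed explicit thresholds (Section V). We then allow arbitrary quantizers and show that *the logarithmic cost persists if the fusion rule is convex and suitably calibrated* (Section VI). Sections VII and VIII give numerical values and conclusions.

## II. Problem Statement

Sensor $n$ observes

$$x(n)=\theta+w(n),\qquad n=0,\ldots,N-1, \tag{1}$$

where $\theta\in\mathbf R^d$ and the $w(n)\sim\mathcal N(0,\sigma^2\mathbf I)$ are independent, with density $p$. The parameter may be a vector or a block of $d$ scalar parameters. The weight function $W$ is the $\mathcal N(0,\sigma_\theta^2\mathbf I)$ density, and $\gamma:=\sigma_\theta^2/\sigma^2>0$. We write $\mathrm E_\theta$ for expectation at a fixed $\theta$. All other expectations and entropies take $\theta\sim W$.

A quantizer draws a message $m$ from a countable set with probability $P(m|x,s)$. The seed $s$ is independent of the parameter and the noises, and is known to the fusion center. Each message depends only on the sensor's own observation, the seed, and private randomness. The likelihood of $y:=(m,s)$ is

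$$q_y(\theta)=\int P(m|x,s)\,p(x-\theta)\,dx. \tag{2}$$

Messages with $q_y\equiv0$ are discarded.

*Definition 1:* A quantizer is *concave* if $\ln q_y$ is concave on $\mathbf R^d$ for every $y$.

Convolution preserves log-concavity [10], so a quantizer whose cells are convex for each seed is concave. This covers all the quantizers in [11] and all nearest-neighbor vector quantizers. The condition is imposed on each sensor separately.

The rate, in bits per coordinate, is

$$R:=H(m|s)/d, \tag{3}$$

and we assume $0<R<\infty$. A prefix code needs at least $dR$ bits on average, and $dR+1$ suffice. Our lower bounds therefore apply to both fixed-length and variable-length messages.

Let $\mathbf F(\theta)$ be the Fisher information matrix of $y$. The per-sensor CRLB, its weighted version, and the per-bit CRLB of [11] are

$$B(\theta):=\frac{\operatorname{tr}\mathbf F^{-1}(\theta)}{d},\qquad B_W:=\mathrm E\,B(\theta),\qquad C_b:=R\,\sup_\theta B(\theta), \tag{4}$$

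with $B=\infty$ when $\mathbf F$ is singular. Nonidentical sensors are covered by including a uniformly drawn sensor index in the seed, which makes $R$ and $\mathbf F$ network averages.

The *efficiency* $\eta$ is the fraction of Fisher information retained. Its definition, and a consequence of Jensen's inequality, are

$$\eta:=\frac{\sigma^2}{d}\,\mathrm E\operatorname{tr}\mathbf F(\theta),\qquad B_W\ge\frac{\sigma^2}{\eta}. \tag{5}$$

We will use the following standard identities.

*Proposition 1:* For any quantizer,

$$\mathbf J(\theta,y):=-\sigma^2\nabla^2\ln q_y(\theta)=\mathbf I-\sigma^{-2}\operatorname{cov}(x|\theta,y), \tag{6}$$

and $\sigma^2\mathbf F(\theta)=\mathrm E_\theta\mathbf J$.

*Proof:* Differentiating (2) gives $\sigma^2\nabla\ln q_y=\mathrm E[x|\theta,y]-\theta$. A second differentiation gives (6). By the law of total covariance, $\sigma^2\mathbf I=\sigma^4\mathbf F(\theta)+\mathrm E_\theta\operatorname{cov}(x|\theta,y)$, which is the last claim. □

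The covariance in (6) is positive definite, because the conditional law of $x$ has a density. For a concave quantizer, the eigenvalues of $\mathbf J$ thus lie in $[0,1)$.

## III. Variance Bounds for Concave Quantizers

Define

$$r(u):=\frac12\log_2\frac{1+\gamma u}{1-u}\quad(0\le u<1),\qquad c(\gamma):=\inf_{0<u<1}\frac{r(u)}u. \tag{7}$$

Differentiation shows that $r''(u)$ has the sign of $u-(\gamma-1)/(2\gamma)$.

If $\gamma\le1$, then $r$ is strictly convex, and we set $u^*:=0$. If $\gamma>1$, the function $ur'(u)-r(u)$ starts at zero, decreases, and then increases to infinity. Its unique positive root, denoted $u^*$, minimizes $r(u)/u$.

Put $R^*:=r(u^*)$. In both cases, the lower convex envelope of $r$ is

$$\bar r(u)=\begin{cases}c(\gamma)\,u,&u\le u^*,\\ r(u),&u\ge u^*,\end{cases} \tag{8}$$

and the inverse of $\bar r$ is

$$\eta_{\max}(R,\gamma)=\begin{cases}R/c(\gamma),&R\le R^*,\\[1mm] \dfrac{4^R-1}{4^R+\gamma},&R\ge R^*.\end{cases} \tag{9}$$

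### A. A Lower Bound for Every Block Length

*Theorem 1:* For every $d$ and $\gamma$, every concave quantizer satisfies

$$R\ge\bar r(\eta),\qquad\text{and hence}\qquad B_W\ge\frac{\sigma^2}{\eta_{\max}(R,\gamma)}. \tag{10}$$

*Proof:* See Appendix A.

The proof shows that an eigenvalue $\lambda$ of $\mathbf J$ costs, on average, at least $r(\lambda)$ bits. Of these, $-\frac12\log_2(1-\lambda)$ bits describe the noise, and any quantizer must spend them. The other $\frac12\log_2(1+\gamma\lambda)$ bits locate $\theta$ within its prior range. Concavity forces every sensor to spend these as well, even though the other sensors send the same information.

*Remark 1:* By (6), a decoder that knows $\theta$ reconstructs $x$ with distortion $\sigma^2(1-\eta)$ per coordinate. Together with Theorem 2 below, Theorem 1 therefore gives the Gaussian Wyner–Ziv function for convex cells. It equals $\bar r(\eta)$, compared with $-\frac12\log_2(1-\eta)$ for unrestricted cells [14]. The Gaussian test channel behind $r$, and its improvement by time sharing, also give upper bounds for causal side information [13].

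*Remark 2:* Suppose each cell is a disjoint union of at most $2^{d\mu}$ convex sets. Also naming the convex piece gives a concave quantizer with rate at most $R+\mu$ and efficiency at least $\eta$. Hence $R+\mu\ge\bar r(\eta)$. For $\eta\ge u^*$, coming within $\epsilon$ of the unrestricted rate thus requires $\mu\ge\frac12\log_2(1+\gamma\eta)-\epsilon$, that is, exponentially many pieces.

*Remark 3:* A weaker bound holds for other weights. If $W$ has variance $\sigma_\theta^2$ per coordinate and differential entropy $\frac d2\log_2(2\pi e\sigma_\theta^2)-d\Delta$, Appendix A shows that every concave quantizer satisfies

$$R\ge\frac\eta2\log_2\gamma-\frac12-\Delta. \tag{11}$$

For a uniform weight on a cube, $\Delta=\frac12\log_2(\pi e/6)$.

### B. Approaching the Bound With Lattices

Take a lattice whose Voronoi cell $\mathcal V$ has second moment $D\sigma^2$ per coordinate, and let $G:=D\sigma^2/\operatorname{vol}(\mathcal V)^{2/d}$. Draw $s$ uniformly from $\mathcal V$, let $m$ be the lattice point nearest to $x+s$, and put $z:=m-s$. The cells of this quantizer are convex. The following calculation is due to Zamir and Feder.

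*Proposition 2:* [15] The error $z-x$ is uniform on $\mathcal V$ and independent of $(\theta,x)$. Consequently,

$$R\le r\Big(\frac1{1+D}\Big)+\frac12\log_2(2\pi eG),\qquad \sup_\theta B(\theta)\le\sigma^2(1+D). \tag{12}$$

*Proof:* For each $x$, the reduction of $x+s$ modulo the lattice is uniform on $\mathcal V=-\mathcal V$. This proves the first claim.

If $f_z$ is the density of $z$, then $\Pr\{m|s\}=\operatorname{vol}(\mathcal V)f_z(m-s)$. Thus $H(m|s)=h(z)-\log_2\operatorname{vol}(\mathcal V)$. The rate bound follows from $h(z)\le\frac d2\log_2[2\pi e\sigma^2(1+\gamma+D)]$.

Finally, $z$ is unbiased for $\theta$ with variance $\sigma^2(1+D)$ per coordinate, and the CRLB cannot exceed this variance. □

*Theorem 2:* Fix $\gamma,R,\epsilon>0$. For all large $d$, there is a quantizer with convex cells, and a prefix code of average length at most $dR$, such that $\sup_\theta B(\theta)\le\sigma^2/\eta_{\max}(R,\gamma)+\epsilon$.

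*Proof:* There are lattices with $G\to1/(2\pi e)$ as $d\to\infty$ [16]. Let $u:=\max\{u^*,\eta_{\max}\}$ and $\alpha:=\eta_{\max}/u$, so that $\alpha r(u)=R$. Scale the lattices so that $D$ is slightly larger than $1/u-1$.

Let the seed activate the sensor with probability $\alpha$. An inactive sensor sends the empty word, whose cell is $\mathbf R^d$. By (12), the average length is at most $dR$ for large $d$, and $B(\theta)\le\sigma^2(1+D)/\alpha$. This tends to $\sigma^2/\eta_{\max}$ as $D\downarrow1/u-1$. □

The lower bound concerns the weighted CRLB, while the construction controls the worst case. The two criteria therefore have the same optimum.

## IV. Optimum Number of Bits per Observation

*Corollary 1:* Over all $d$ and all concave quantizers,

$$\inf C_b=\inf RB_W=\sigma^2c(\gamma). \tag{13}$$

Moreover,

$$c(\gamma)=\frac{1+\gamma}{2\ln2}\quad(\gamma\le1),\qquad c(\gamma)=\frac12\log_2(e\gamma\ln\gamma)+o(1)\quad(\gamma\to\infty). \tag{14}$$

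*Proof:* Equation (13) follows from Theorems 1 and 2. For $\gamma\le1$, convexity gives $c(\gamma)=r'(0)$.

For large $\gamma$, put $L:=\ln\gamma$ and $u=1/(1+D)$. Then

$$2\ln2\cdot\frac{r(u)}u=f(D):=(1+D)\ln\Big(1+\frac{1+\gamma}D\Big).$$

For $D\ge1$, we have $f(D)\ge(1+D)\ln[1+\gamma/(1+D)]\ge2\ln(1+\gamma/2)$. For $D\le1$, we have $f(D)\ge L+DL-\ln D\ge L+\ln L+1$. Since $f(1/L)=L+\ln L+1+o(1)$, the claim follows. □

Relative to the unrestricted value $\sigma^2/(2\ln2)$, concavity multiplies the required bandwidth by exactly $1+\gamma$ when $\gamma\le1$. At high SNR the factor is $\ln\gamma+\ln\ln\gamma+1+o(1)$.

The best allocation of bits changes at 0 dB. For $\gamma\le1$, the ratio $R/\eta_{\max}$ is strictly increasing, so it always helps to spread a fixed budget over more sensors. For $\gamma>1$, the optimum is approached by sensors that either send $R^*$ bits per coordinate or stay silent.

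We next find how much of this performance requires vector quantization.

*Proposition 3:* Let $d=1$, and restrict the cells to be intervals. Thresholds and seeds are arbitrary, and the rate is the entropy (3). As $\gamma\to\infty$, both $\inf C_b$ and $\inf RB_W$ equal

$$\sigma^2[c(\gamma)+\kappa+o(1)],\qquad \kappa:=\frac12\log_2\frac{\pi e}6\approx0.255. \tag{15}$$

This value is attained by dithered uniform thresholds with spacing $\tau=\sigma\sqrt{12/\ln\gamma}$.

*Proof:* See Appendix B.

The constant $\kappa$ is the familiar space-filling loss of a scalar quantizer. The slow decay of $\tau$ agrees with the numerical finding in [11] that the best spacing is insensitive to the SNR. At 50 dB, the formula gives $\tau\approx1.02\sigma$.

## V. Finite Networks and the Dithered Sample Mean

Theorem 1 also bounds the actual error for any $N$. In this section, sensor $n$ has noise variance $\sigma_n^2$, SNR $\gamma_n:=\sigma_\theta^2/\sigma_n^2$, and rate at most $R_n$. The seed may be shared. Let $M_{\rm opt}$ be the infimum of $\mathrm E\|\hat\theta-\theta\|^2/d$ over $d$, concave quantizers, and all estimators, biased or not.

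*Theorem 3:* For any rates,

$$M_{\rm opt}\ge M_{\min}:=\left[\frac1{\sigma_\theta^2}+\sum_{n=0}^{N-1}\frac{\eta_{\max}(R_n,\gamma_n)}{\sigma_n^2}\right]^{-1}. \tag{16}$$

a) Equality holds if $R_n\ge R^*(\gamma_n)$ for all $n$. In particular, it holds at all rates if every $\gamma_n\le1$.

b) Suppose the sensors have a common noise variance and a common rate $R<R^*$, and that $k:=\lfloor NR/R^*\rfloor\ge1$. Then $M_{\rm opt}\le[1+\frac1{4k(k+1)}]M_{\min}$. If $NR/R^*$ is an integer, then $M_{\rm opt}=M_{\min}$.

*Proof:* See Appendix C.

The estimator used in a) and b) is a weighted mean of the lattice reconstructions from the active sensors:

$$\hat\theta=\frac{\sum_nz(n)/v_n}{\sigma_\theta^{-2}+\sum_n1/v_n},\qquad v_n:=\sigma_n^2(1+D_n). \tag{17}$$

Under the conditions of a), neither jointly designed convex codebooks nor nonlinear fusion can improve on its limiting MSE. This gives an exact optimality property to a dithered version of the quantized sample mean recommended in [11]. The dither removes the rounding bias, which would not decrease with $N$.

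## VI. Relaxing the Constraint on the Quantizers

A designer might use nonconvex cells and keep a convex numerical problem by replacing the likelihood with a surrogate. We therefore allow any quantizer, with independent seeds across sensors, and consider estimators that minimize $\sum_n\ell(\theta,y(n))$.

*Definition 2:* A *calibrated convex rule* is a loss $\ell(\theta,y)$ that is convex and twice continuously differentiable in $\theta$, has a uniformly bounded Hessian, and satisfies

$$\mathrm E_\theta\nabla\ell(\theta,y)=0,\qquad \mathrm E_\theta\nabla^2\ell(\theta,y)=\mathbf A\qquad\text{for all }\theta, \tag{18}$$

for a fixed positive definite matrix $\mathbf A$.

The first condition is Fisher consistency. The second holds for shift-equivariant designs, and for averages of unbiased reconstructions. The sandwich formula gives the weighted asymptotic variance per coordinate as $V/N$, where

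$$V:=\frac1d\,\mathrm E\|\mathbf A^{-1}\nabla\ell(\theta,y)\|^2. \tag{19}$$

*Theorem 4:* Consider any $d$, any quantizer of rate $R$, and any calibrated convex rule with $V<\infty$.

a) If $\gamma\le1$, or if $V/\sigma^2\le1+1/[2\ln(1+\gamma)]$, then

$$R\ge r(\sigma^2/V). \tag{20}$$

b) For every $V$, as $\gamma\to\infty$,

$$RV\ge\sigma^2\Big[\frac12\log_2(\gamma\ln\gamma)-o(1)\Big], \tag{21}$$

where the $o(1)$ term depends only on $\gamma$.

*Proof:* See Appendix D.

The lattice schemes of Section III-B admit the calibrated convex rule $\ell=\frac12\|\theta-z\|^2$, with $\ell=0$ for silent sensors. Hence (20) is sharp as $d\to\infty$. By (14), the bound (21) is within $\sigma^2[\frac12\log_2e+o(1)]$ of the optimum. Under such a rule, binning can save at most this additive constant at high SNR.

## VII. Numerical Results

Table I lists per-bit CRLBs in units of $\sigma^2$. The scalar column minimizes the product of the two bounds in (12) over $D=\tau^2/(12\sigma^2)$, with $G=1/12$. The last column evaluates the design $\tau=\sigma$ of [11], using the message-length bound of [11, Proposition 5] and the approximation $B\approx13\sigma^2/12$.

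**Table I. Per-bit CRLB. The unrestricted value is 0.72 at every SNR.**

| $\gamma$ (dB) | $R^*$ | Optimum $c(\gamma)$ | Dithered scalar | Scalar $\tau/\sigma$ | Design of [11] |
|---|---|---|---|---|---|
| 0 | 0 | 1.44 | 2.08 | 3.1 | 3.25 |
| 10 | 2.40 | 3.38 | 3.73 | 2.0 | 4.51 |
| 20 | 4.53 | 5.39 | 5.69 | 1.4 | 6.24 |
| 30 | 6.48 | 7.29 | 7.58 | 1.2 | 8.03 |
| 50 | 10.16 | 10.94 | 11.21 | 0.9 | 11.63 |

Concave quantizers can improve the last column by about 25% at 10 dB and 6% at 50 dB, and no more. At 50 dB, abandoning concavity saves a further factor of 15.

## VIII. Concluding Remarks

For Gaussian noise and weight, without feedback, we determined the best rate–CRLB tradeoff among sensors with concave log-likelihoods. *The term $\frac12\log_2\gamma$ in the per-bit CRLB of [11] is unavoidable in this class, at every block length.* It is also unavoidable for arbitrary quantizers followed by a calibrated convex rule.

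Two gaps remain. Below the rate thresholds of Theorem 3, we determined the finite-network MSE only for identical sensors with $NR/R^*$ an integer. For calibrated convex rules with $\gamma>1$, we have not decided whether the optimum per-bit variance equals $\sigma^2c(\gamma)$. We also make no claim when only the sum of the sensors' log-likelihoods is concave.

## Appendix A: Proof of Theorem 1 and (11)

Except in Appendix C, we rescale so that $\sigma=1$. We use the following published inequality.

*Lemma 1:* [1, Corollary 2] Let $f=e^{-\psi}$ be a probability density on $\mathbf R^d$, with $\psi$ convex and $C^2$. If $f\ln f$ and $f\ln\det\nabla^2\psi$ are integrable, then

$$h(f)\le\frac d2\log_2(2\pi e)-\frac12\int f\log_2\det\nabla^2\psi. \tag{22}$$

*1) Theorem 1:* We split the rate as in the CEO converse [9]. Since the seed is independent of $(\theta,x)$,

$$dR\ge I(\theta,x;m|s)=I(\theta,x;y)=I(\theta;y)+I(x;y|\theta). \tag{23}$$

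Given $y$, the density of $\theta$ is proportional to $Wq_y$. Write it as $e^{-\psi_y}$. Then $\psi_y$ is smooth, and

$$\nabla^2\psi_y=\gamma^{-1}\mathbf I+\mathbf J(\theta,y).$$

By concavity and (6), this Hessian lies between $\gamma^{-1}\mathbf I$ and $(1+\gamma^{-1})\mathbf I$. All hypotheses of Lemma 1 therefore hold. Averaging (22) over $y$, and subtracting from $h(\theta)=\frac d2\log_2(2\pi e\gamma)$, gives

$$I(\theta;y)\ge\frac12\,\mathrm E\log_2\det(\mathbf I+\gamma\mathbf J). \tag{24}$$

Given $(\theta,y)$, the covariance of $x$ is $\mathbf I-\mathbf J$. The Gaussian law maximizes entropy for a given covariance, so

$$I(x;y|\theta)=h(x|\theta)-h(x|\theta,y)\ge-\frac12\,\mathrm E\log_2\det(\mathbf I-\mathbf J). \tag{25}$$

Let $\lambda$ be a uniformly chosen eigenvalue of the random matrix $\mathbf J$. Then $\lambda\in[0,1)$, and $\mathrm E\lambda=\eta$ by Proposition 1. Combining (23)–(25) with Jensen's inequality yields

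$$R\ge\mathrm E\,r(\lambda)\ge\mathrm E\,\bar r(\lambda)\ge\bar r(\eta). \tag{26}$$

The bound on $B_W$ follows from (5). □

*2) Inequality (11):* Center $W$, and let $S:=-\nabla\ln q_y(\theta)$. Then $\mathrm E_\theta S=0$ and $\mathrm E\|S\|^2=d\eta$. Hence $\mathrm E\|\theta+\sqrt\gamma S\|^2=d\gamma(1+\eta)$.

For each $y$, the map $\theta\mapsto\theta+\sqrt\gamma S$ is the gradient of a strongly convex function, so it is injective. Changing variables and applying the Gaussian entropy bound gives

$$h(\theta|y)+\mathrm E\log_2\det(\mathbf I+\sqrt\gamma\,\mathbf J)\le\frac d2\log_2[2\pi e\gamma(1+\eta)].$$

On $[0,1]$, we have $\log_2(1+\sqrt\gamma\lambda)\ge\lambda\log_2(1+\sqrt\gamma)\ge\frac\lambda2\log_2\gamma$. Since $dR\ge h(\theta)-h(\theta|y)$ and $\eta\le1$, (11) follows. □

## Appendix B: Proof of Proposition 3

We first show that (25) loses about $\kappa$ bits or more whenever the conditional variance is small.

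*Lemma 2:* For every $\epsilon>0$ there is a $v_0\in(0,1)$ with the following property. If a unit-variance Gaussian conditioned on an interval has variance $v\le v_0$, then its entropy is at most $\frac12\log_2(12v)+\epsilon$.

*Proof:* We begin with densities whose logarithm is affine on an interval, and claim that their entropy is at most $\frac12\log_2(12\,\mathrm{var})$. On a half-line the density is exponential, and the claim reduces to $e^2\le12$.

On a bounded interval, it suffices to consider densities proportional to $e^{tz}$ on $[-1,1]$, with $t\ge0$. Let $K(t):=\ln(2\sinh t/t)$. The variance is $K''$, and the entropy in nats is $K-tK'$. The function $\Psi:=\ln K''-2(K-tK')$ satisfies $\Psi(0)=-\ln12$ and

$$K''\Psi'=K'''+2t(K'')^2=\frac{2\,(t\sinh t\cosh t+t^2-2\sinh^2t)}{t\sinh^4t}.$$

The expression in parentheses in the numerator equals $\sum_{j\ge3}(j/2-1)(2t)^{2j}/(2j)!$, which is nonnegative. Thus $\Psi\ge-\ln12$, proving the claim.

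Now suppose that the lemma fails along a sequence with $v_j\to0$. Standardize these laws to zero mean and unit variance. Their densities have the form $f_j(z)=\exp(a_j+b_jz-v_jz^2/2)$ on intervals, and $h(f_j)>\frac12\log_212+\epsilon$.

There are universal constants $c_0,C_0>0$ such that every log-concave density with zero mean and unit variance is at most $C_0e^{-c_0|z|}$ everywhere, and at least $c_0$ on $[-c_0,c_0]$ [4]. Hence $a_j$ and $b_j$ are bounded. Pass to a subsequence along which they converge and the interval endpoints converge in $[-\infty,\infty]$.

The limit $f$ has an affine logarithm on an interval. Since $|f_j\ln f_j|$ is at most a constant times $\sqrt{f_j}$, dominated convergence applies to the moments and to the entropy. Thus $f$ is a unit-variance density with $h(f)\ge\frac12\log_212+\epsilon$, contradicting the claim. □

To prove the lower bound in Proposition 3, fix $\epsilon\in(0,\kappa)$. Given $(\theta,y)$, the observation is a Gaussian conditioned on an interval, with variance $1-\lambda$. Let $\delta\ge0$ be $\frac12\log_2[2\pi e(1-\lambda)]$ minus its entropy. Keeping this term in (25) improves (26) to

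$$R\ge\mathrm E[r(\lambda)+\delta].$$

If $\lambda\ge1-v_0$, Lemma 2 gives $\delta\ge\kappa-\epsilon$. Therefore $r(\lambda)+\delta\ge[c(\gamma)+\kappa-\epsilon]\lambda$.

If $0<\lambda<1-v_0$, then

$$\frac{r(\lambda)}\lambda\ge\frac{\log_2(1+\gamma\lambda)}{2\lambda}\ge\frac{\log_2[1+\gamma(1-v_0)]}{2(1-v_0)}.$$

By (14), this exceeds $c(\gamma)+\kappa$ for large $\gamma$. For such $\gamma$, we conclude that $R\ge[c(\gamma)+\kappa-\epsilon]\eta$. By (5), $C_b\ge RB_W\ge c(\gamma)+\kappa-\epsilon$.

For the upper bound, use (12) with $G=1/12$ and $D=1/\ln\gamma$. The computation of $f(1/L)$ in Corollary 1 gives $C_b\le c(\gamma)+\kappa+o(1)$. □

## Appendix C: Proof of Theorem 3

The lower bound combines Theorem 1 with the Van Trees argument [12]. Messages are independent given $\theta$ and the seed. The posterior $e^{-\psi}$ therefore satisfies

$$\nabla^2\psi=\sigma_\theta^{-2}\mathbf I+\sum_n\sigma_n^{-2}\mathbf J_n.$$

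Since $\psi$ is strongly convex with bounded Hessian, integration by parts is justified. For any estimator with finite MSE it gives

$$\mathrm E\langle\theta-\hat\theta,\nabla\psi\rangle=d,\qquad \mathrm E\|\nabla\psi\|^2=\mathrm E\operatorname{tr}\nabla^2\psi=d\Big(\sigma_\theta^{-2}+\sum_n\frac{\eta_n}{\sigma_n^2}\Big).$$

The Cauchy–Schwarz inequality and $\eta_n\le\eta_{\max}(R_n,\gamma_n)$ prove (16).

For a), use lattices with independent dithers. The errors $z(n)-\theta$ have zero mean and variance $v_n$ per coordinate, and are independent of each other and of $\theta$. The MSE of (17) is thus $(\sigma_\theta^{-2}+\sum_n1/v_n)^{-1}$. As in Theorem 2, each $1/v_n$ can be made arbitrarily close to $\eta_{\max}(R_n,\gamma_n)/\sigma_n^2$.

For b), let the seed choose a number $K\in\{k,k+1\}$ with mean $NR/R^*$, and then a uniformly random set of $K$ sensors. These sensors use lattices of rate at most $R^*$, and the others stay silent. Each sensor is active with probability $R/R^*$, so it meets its rate constraint.

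The MSE approaches $\mathrm E[1/P]$, where $P:=\sigma_\theta^{-2}+Ku^*/\sigma^2$. Since $R^*=c(\gamma)u^*$, we have $\mathrm EP=1/M_{\min}$. If $NR/R^*$ is an integer, then $P$ is constant and equality follows.

Otherwise, $P$ takes two values $P_1<P_2$ with $P_2/P_1\le(k+1)/k$. Kantorovich's inequality then gives

$$\mathrm E[P]\,\mathrm E[1/P]\le\frac{(P_1+P_2)^2}{4P_1P_2}\le1+\frac1{4k(k+1)}.\qquad\square$$

## Appendix D: Proof of Theorem 4

The posterior need not be log-concave here, so Lemma 1 is unavailable. We instead construct a change of variables from the loss.

*1) A General Inequality:* Note that $V>0$, since otherwise the gradient, and hence the Hessian, would vanish almost surely. In this appendix put $\eta:=1/V$ and $T(\theta,y):=\eta\mathbf A^{-1}\nabla\ell(\theta,y)$. By (18) and (19),

$$\mathrm E\langle\theta,T\rangle=0,\qquad \mathrm E\operatorname{tr}\nabla T=d\eta,\qquad \mathrm E\|T\|^2=d\eta. \tag{27}$$

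Let $\beta:=\gamma/(1+\gamma)$. Since $y$ depends on $\theta$ only through $x$, we can write $\theta=\beta x+\sqrt\beta\,\xi$, with $\xi$ standard Gaussian and independent of $(x,y)$. Define

$$\bar T(x,y):=\mathrm E[T|x,y],\qquad \mathbf M(x,y):=\mathrm E[\nabla T|x,y].$$

Then $\nabla_x\bar T=\beta\mathbf M$. The matrix $\mathbf M$ is $\mathbf A^{-1}$ times a positive semidefinite matrix, so its eigenvalues are real and nonnegative. Let $\lambda$ be one of them, chosen uniformly. Then $\mathrm E\lambda=\eta$, and $d\,\mathrm E\lambda^2=\mathrm E\operatorname{tr}\mathbf M^2\le\mathrm E\|\mathbf M\|_F^2$.

Gaussian integration by parts gives $\mathrm E[T\xi^{\mathsf T}|x,y]=\sqrt\beta\,\mathbf M$. Substituting this into the first identity of (27) yields

$$\mathrm E\langle x,\bar T\rangle=-d\eta. \tag{28}$$

Bessel's inequality for the orthonormal variables $1,\xi_1,\ldots,\xi_d$ gives $\mathrm E[\|T\|^2|x,y]\ge\|\bar T\|^2+\beta\|\mathbf M\|_F^2$. Therefore

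$$\mathrm E\|\bar T\|^2\le d\,(\eta-\beta\,\mathrm E\lambda^2). \tag{29}$$

For $k>0$, define $\Phi_y(x):=x+(k/\beta)\bar T(x,y)$, whose Jacobian is $\mathbf I+k\mathbf M$. The map $\mathbf A\Phi_y$ has a symmetric Jacobian bounded below by $\mathbf A$, so $\Phi_y$ is injective. In nats, it follows that

$$h(x|y)+d\,\mathrm E\ln(1+k\lambda)=h(\Phi_y(x)|y)\le\frac d2\ln\frac{2\pi e\,\mathrm E\|\Phi_y(x)\|^2}{d}.$$

Expand the last expectation using (28), (29), and $\mathrm E\|x\|^2=d(1+\gamma)$. Since $dR\ln2\ge h(x)-h(x|y)$, we obtain

$$R\ln2\ge\mathrm E\ln(1+k\lambda)-\frac12\ln\left[1-\frac{2k\eta}\gamma+\frac{k^2(1+\gamma)\eta}{\gamma^2}-\frac{k^2}\gamma\mathrm E\lambda^2\right]. \tag{30}$$

The bracket is positive, because it bounds from above the normalized second moment of a vector with a density.

*2) Part a):* Choose $k=\gamma$. The bracket in (30) becomes $U-\gamma\operatorname{var}(\lambda)$, where $U:=(1+\gamma\eta)(1-\eta)$. In particular, $\eta<1$. By concavity of the logarithm,

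$$-\frac12\ln[U-\gamma\operatorname{var}(\lambda)]\ge-\frac12\ln U+\frac{\gamma}{2U}\operatorname{var}(\lambda).$$

Put $t:=\gamma\eta$. Taylor's formula gives

$$\ln(1+\gamma\lambda)=\ln(1+t)+\frac{\gamma(\lambda-\eta)}{1+t}-(\lambda-\eta)^2\int_0^1\frac{(1-a)\gamma^2\,da}{[1+t+a\gamma(\lambda-\eta)]^2}.$$

The integral decreases with $\lambda$. For $\lambda\ge0$ it is therefore at most its value at zero, which is $Q:=[\ln(1+t)-t/(1+t)]/\eta^2$. Hence

$$R\ln2\ge r(\eta)\ln2+\Big(\frac\gamma{2U}-Q\Big)\operatorname{var}(\lambda).$$

The coefficient of the variance is nonnegative exactly when

$$\frac{\eta}{2(1-\eta)}\ge\Big(1+\frac1t\Big)\ln(1+t)-1. \tag{31}$$

The right side is at most $\min\{t/2,\ln(1+t)\}$, because $(1+t)\ln(1+t)\le t+t^2/2$ and $\ln(1+t)\le t$.

If $\gamma\le1$, then $t/2\le\eta/2$, so (31) holds. If $V-1\le1/[2\ln(1+\gamma)]$, the left side is at least $\ln(1+\gamma)\ge\ln(1+t)$, so (31) holds again. This proves (20).

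*3) Part b):* Let $L:=\ln\gamma$ and choose $k=\sqrt{\gamma L}$. Apply $\ln(1+a)\le a$ to the last term of (30), discard the positive term $k\eta/\gamma$, and use $\mathrm E\lambda=\eta$. This gives

$$\frac{R\ln2}\eta\ge\inf_{\lambda>0}g(\lambda)-\frac L2-\frac L{2\gamma},\qquad g(\lambda):=\frac{\ln(1+k\lambda)}\lambda+\frac{L\lambda}2. \tag{32}$$

For $\lambda\ge3$, we have $g\ge3L/2$. For $\lambda\le1/3$, we have $g\ge3\ln(k/3)$. Both bounds exceed $L+\frac12\ln L$ for large $\gamma$.

For $1/3\le\lambda\le3$, put $a:=|1-\lambda|$. Using $\ln(1+k\lambda)\ge\frac12(L+\ln L)+\ln\lambda$ and $|\ln\lambda|\le3a$, we find

$$g(\lambda)\ge L+\frac{\ln L}2+\frac1\lambda\left[\frac{La^2}2-\Big(3+\frac{\ln L}2\Big)a\right]\ge L+\frac{\ln L}2-\frac{3\,(3+\frac12\ln L)^2}{2L}.$$

Substituting into (32) yields $RV\ln2\ge\frac12(L+\ln L)-o(1)$, which is (21). □
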